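# How Large Must a Faithful Recurrent Circuit Be? Size Laws and Polynomial Certificates for Fixed-Depth, Norm-Bounded Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit that replaces a recurrent model must agree with it on exponentially many histories. We show that few of these histories matter for deep gated diagonal recurrences. We fix the vocabulary, the depth, the tolerance, and bounds on row $\ell_1$ norms, Lipschitz constants and state-dependent gating. Width and timescales are arbitrary.

When each unit's forgetting rate varies by a bounded factor, every history is indistinguishable from one whose tokens depend on boundedly many binary digits of their age in each dyadic age range. This regularity theorem gives a deterministic all-time certificate with a replayable witness. Its running time is polynomial in the network size and the slowest timescale, whereas suffix enumeration is exponential in that timescale. The theorem also gives a reweighted circuit with $O(\log H)$ nodes that is faithful on every input of length at most $H$, and this order is optimal.

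If tokens may freeze units, the worst-case size for $L$ recurrent layers becomes $\Theta(\log^L H)$. If they may also rotate units, it becomes $\Theta(\log^{L+1}H)$. With freezing and two recurrent layers, certification in time polynomial in $H$ is impossible under the exponential time hypothesis. The constants are very large, so the results are structural rather than a practical verifier.

## 1 Introduction

A recurrent circuit should stand in for its model on every input while using only its own state. Two things can make this demand unreasonable. The circuit may have to grow quickly with the input length, and checking it may require a search through exponentially many inputs.

Anonymous (2026) formalize persistent faithfulness and certify it for token-conditioned affine recurrences with finite retained memory and contracting error. Their procedure extends input suffixes until the unexamined past has faded. The required depth grows with the memory timescale, and the number of suffixes can grow exponentially with that depth. In their experiments, every request with several comparably slow modes stays unresolved. Their theorem also excludes the state-dependent gates of Mamba and gated linear attention (Gu & Dao, 2023; Yang et al., 2023), and it takes the circuit as given.

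We study deep nonlinear networks with such gates and ask: *how many histories must be checked, and how many units must be kept, to be faithful for $H$ steps?*

All results concern diagonal recurrences at fixed vocabulary, depth, norm bounds, state-dependent gate range and tolerance. There are three contributions.

**First**, when each unit's rates are comparable across inputs, we prove a normal form for histories. It holds simultaneously for all widths and timescales. It gives a universal set of $H^{O(\log\log H)}$ substitute inputs, and that order is optimal.

**Second**, under the same gate condition, we adapt this set to a given network and reduce it to $H^{O(1)}$ inputs. This yields two-sided all-time certificates in time polynomial in the slowest timescale.

**Third**, we determine the worst-case size of a faithful reweighted circuit, up to constants, for three kinds of gate. With comparable rates, depth does not change the order $\log H$. With memory that tokens can freeze, every recurrent layer costs a factor $\log H$.

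## 2 What is being certified?

Let $\Sigma$ have $m$ tokens and fix $K\ge1$. A *network* is a finite acyclic graph with one output node. On a word $w$, each node produces a signal $f_t\in[-1,1]$ by one of five rules.

- **Token:** $f_t=\psi(w_t)$, with $\psi:\Sigma\to[-1,1]$.
- **Mixing:** $f_t=\sum_l c_lg^l_t$, with $\sum_l|c_l|\le1$ and any number of children.
- **Pointwise:** $f_t=\phi(g_t,g'_t)$, where $\phi:[-1,1]^2\to[-1,1]$ is $K$-Lipschitz in each argument.
- **Delay:** $f_t=g_{t-1}$, with $g_0=0$.
- **Memory:** $f_t=\operatorname{Re}h_t$, where $h_0=0$ and, for children $g$ and $v$,

$$h_t=\zeta(w_t)\,\lambda(w_t)^{a_t}h_{t-1}+\bigl(1-\lambda(w_t)^{a_t}\bigr)v_t,\qquad a_t=\max(g_t,1/K).\tag{1}$$

Each memory node has its own $\lambda:\Sigma\to[0,1]$ and its own unit-modulus $\zeta:\Sigma\to\mathbb C$. We distinguish three nested gate classes.

- **Comparable:** $\zeta=1$ and $\lambda$ is constant. The node's *timescale* is $1/(1-\lambda)$. Different nodes may have unrelated timescales.
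- **Holding:** $\zeta=1$ and $\lambda$ is arbitrary. A token can hold or overwrite a unit exactly.
- **Rotating:** both are arbitrary. This includes the sign flips used for parity.

Every path has at most $d$ nodes, of which at most $L$ are memory nodes. We write $F(w)$ for the output after the last token.

Linear maps with bounded row $\ell_1$ norms, short convolutions, residual connections and multiplicative readouts fit these rules after rescaling. So does a selective state-space unit with zero-order-hold discretization and step $\operatorname{softplus}(\beta+z_t)$, where $|z_t|\le R$. Its step varies by a factor of at most $e^{2R}$, whatever the bias $\beta$.

A *circuit* $\widehat F$ is obtained by changing the coefficients on existing mixing edges, subject to the same norm bound, and deleting nodes that no longer reach the output. All other parameters are unchanged. Its size is its number of nodes. It never receives state from $F$.

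A *protocol* is a finite token-labelled graph with a start vertex. It is *primitive* if, for some $p_0$, any two vertices are joined by a path of length exactly $p_0$. Unrestricted input is the one-vertex case. Following Anonymous (2026), define

$$\mathcal R_H=\max_{w\text{ legal},\ 1\le|w|\le H}|F(w)-\widehat F(w)|,\qquad \mathcal R_\infty=\sup_H\mathcal R_H.\tag{2}$$

Throughout, $H\ge3$. Constants depend only on $m,d,K$, the tolerance $\varepsilon$ and the protocol. For algorithms, parameters are rational and pointwise maps can be evaluated to any precision in polynomial time.

**Relation to reachability and sparsification.** Table 1 lists the closest results. Sampling edges by weight is an established way to shrink a network on typical inputs. A union bound over all words extends it to worst-case inputs, but at size $O(H)$. The issue here is how to avoid that union bound.

Table 1: The closest earlier guarantees. The model classes differ, so this work does not subsume them.

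| Method | Relevant setting | Relationship to this work |
|---|---|---|
| Invariant sets and suffix refinement (Raković et al., 2005; Athanasopoulos et al., 2017; Anonymous, 2026) | Affine dynamics, possibly dense | Convergent bounds; under switching, the search can be exponential in the timescale. |
| Path sampling (Barron & Klusowski, 2018) | Feedforward networks; mean-square error | We inherit the sampling idea and control every history. |
| Spectral filtering (Hazan et al., 2017) | Symmetric linear time-invariant systems | Polylogarithmically many linear features suffice; there are no gates or nonlinear layers. |
| Satisfiability (Alsmann & Lange, 2025) | Exact questions about state-space models | Undecidable in general; we use an additive tolerance and fixed depth and norms. |

## 3 Keep a few digits of the age; resample the rest

The last token has *age* 1, the previous token has age 2, and so on. Ages beyond the start of the word carry a blank. Divide the ages into blocks $B_n=[2^n,2^{n+1})$. A word is *$J$-sparse* if, on each block, the symbol at age $s$ is a function of at most $J$ binary digits of $s$.

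**Theorem 1 (Normal form for histories).** *For every $m,d,K,\varepsilon$ there is $J$ with the following property. Every word $w$ has a $J$-sparse substitute $w'$, with $|w'|\le|w|$, such that*

$$|F(w)-F(w')|\le\varepsilon$$

*for all networks $F$ with comparable gates and parameters $m,d,K$.*

*Hence $H^{O(\log\log H)}$ words contain substitutes for all words of length at most $H$. If $m\ge2$, $d\ge4$ and $\varepsilon\le1/4$, every set of such substitutes, sparse or not, has size $H^{\Omega(\log\log H)}$.*

**Why it works.** Average a bounded signal over longer and longer dyadic intervals. Its energy can drop appreciably only a bounded number of times. A memory unit whose timescale is far from these drops sees almost the same average at all nearby scales. Arbitrarily many units therefore produce only boundedly many distinguishable signals on a block, and the argument repeats at the next layer. We keep the digits near the energy drops and replace each remaining range of digits by a small random sample.

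The factor $\log\log H$ pays for the positions of the kept digits. A single network cannot resolve all these positions, because its total path weight is bounded.

**Lemma 2 (Polynomial cover).** *Fix $m,d,K,\varepsilon$ and a primitive protocol. Let $F_j$ be finitely many networks with comparable gates, and let $\omega_j\ge0$ satisfy $\sum_j\omega_j\le1$. There is a set $\mathcal T$ of $H^{O(1)}$ legal words of length at most $H$ such that every legal $w$ of length at most $H$ has some $w'\in\mathcal T$ with*

$$\sum_j\omega_j|F_j(w)-F_j(w')|\le\varepsilon.$$

*For rational data, $\mathcal T$ can be listed deterministically in time polynomial in $H$ and the input size.*

**Theorem 3 (Polynomial all-time certificate).** *Fix $m,d,K,\varepsilon$ and a primitive protocol. Given two networks $F,\widehat F$ with comparable gates, a deterministic algorithm returns a legal word $w^*$ and a number $r$ with*

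$$r\le|F(w^*)-\widehat F(w^*)|\le\mathcal R_H\le r+\varepsilon.$$

*Its running time is polynomial in $H$ and the input size. If all timescales are at most $\tau$, the same holds for $\mathcal R_\infty$, in time polynomial in $\tau$ and the input size.*

The second network need not be a reweighted circuit. It may, for example, be a mask with fixed mean ablation. Table 2 gives the procedure. The sampling behind Theorem 1 is used only in the proof, so the upper bound holds with certainty.

Table 2: Certificate procedure.

| Step | Action |
|---|---|
| 1 | For an all-time request, set $H$ to a sufficiently large constant multiple of $\tau$. |
| 2 | Approximate each gated memory by a bounded stack of fixed filters and pointwise maps. |
| 3 | In each age block, compute the path weight that is sensitive to each digit. |
| 4 | Select boundedly many digits per block at quantiles of this weight. |
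| 5 | List the words that depend only on those digits, and repair protocol violations. |
| 6 | Run both original networks on the list and return the worst word. |

## 4 Circuit size against horizon

**Theorem 4 (Size–horizon law).** *Fix $m,d,K,\varepsilon$ and $L\ge1$. Every network has a circuit with $\mathcal R_H\le\varepsilon$ on unrestricted inputs and with size $O(D)$, where*

$$D=\begin{cases}\log H&\text{for comparable gates},\\ \log^LH&\text{for holding gates},\\ \log^{L+1}H&\text{for rotating gates}.\end{cases}\tag{3}$$

*For comparable gates with timescales at most $\tau$, size $O(\log(2+\tau))$ suffices for $\mathcal R_\infty\le\varepsilon$.*

*Each order in (3) is optimal. For every large $H$, some network in the class needs $\Omega(D)$ nodes to achieve $\mathcal R_H\le1/4$. These networks have $K=1$, $m=L+1$ and $d=L+2$, with $L=1$ in the first case.*

Thus $k$ nodes buy a horizon exponential in $k$, $k^{1/L}$ or $k^{1/(L+1)}$, respectively.

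Holding changes the law because different layers can then run on different clocks. An upper layer may read a lower layer only on one rare token. The energy argument, which averages over all times, says nothing about those moments. The same effect limits certification.

**Proposition 5 (Limits of certification).** *The following hold for fixed $m,d,K$, unrestricted inputs and $\varepsilon=1/20$.*

1. *Unless $\mathrm P=\mathrm{NP}$, the all-time algorithm of Theorem 3 cannot be made polynomial in the input size and $\log\tau$.*
2. *Under the exponential time hypothesis, no algorithm polynomial in the input size and $H$ brackets $\mathcal R_H$ within $\varepsilon$ for holding gates with $L=2$.*

**Scope.** A chain of $H-1$ delays needs all its nodes, so the depth restriction cannot simply be removed. The same chain is one recurrent layer with a shift matrix, so diagonality cannot simply be removed either. Our theorems do not resolve the dense stress tests of Anonymous (2026). They also exclude feedback between units and state-dependent rates with an unbounded ratio.

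## 5 Discussion and limitations

Within this class, slow memory does not force an exponential search or a large explanation. Width and the spread of timescales add little that a norm-bounded readout can detect. The power of $\log H$ rises when tokens control the clock or the phase of a unit.

The constants in our proofs of Theorems 1 and 3 are multiply exponential in the fixed parameters. Trained language models may also have large row norms and gate ranges. For the last two cases of (3), the constant is polynomial in $m$, $K$ and $1/\varepsilon$ at fixed depth. Whether the order $\log H$ can be reached with such a constant remains open. Our circuits use reweighting, and we report no experiments.

## A Proofs

### A.1 Stability and removal of gates

Put $\alpha_\lambda(a)=(1-\lambda^a)/(1-\lambda)$ for $\lambda<1$, and $\alpha_1(a)=a$. By concavity, $\alpha_\lambda$ maps $[1/K,1]$ into itself and is $K$-Lipschitz there.

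**Lemma 6 (Stability).** *Let two memory nodes have the same $\lambda,\zeta$ and children $(g,v)$, $(\hat g,\hat v)$. Let $\mathcal M$ map $x$ to the solution of $y_t=(1-\theta_t)y_{t-1}+\theta_tx_t$, $y_0=0$, where $\theta_t=(1-\lambda(w_t))/K$. Then*

$$|f-\hat f|\le2K^2\,\mathcal M\bigl(|g-\hat g|+|v-\hat v|\bigr).$$

*Proof.* Let $\gamma_t=1-\lambda(w_t)^{a_t}$. Both $\gamma_t$ and $\hat\gamma_t$ lie in $[\theta_t,K\theta_t]$, and $|\gamma_t-\hat\gamma_t|\le K^2\theta_t|g_t-\hat g_t|$. Subtracting the recurrences gives

$$h_t-\hat h_t=\zeta(1-\hat\gamma_t)(h_{t-1}-\hat h_{t-1})+(\gamma_t-\hat\gamma_t)(v_t-\zeta h_{t-1})+\hat\gamma_t(v_t-\hat v_t).$$

Take absolute values and use $|h_{t-1}|\le1$. □

From here through A.4, gates are comparable and signals are indexed by age. Define the *filter of level $i$* by

$$(M_ig)(s)=\mathbb E\,g(s+R_i).$$

Here $R_0=1$, so $M_0$ is the delay. For $i\ge1$, the law of $R_i$ is $\kappa_i(r)=2^{-i}(1-2^{-i})^r$, $r\ge0$. A *filter network* uses only token, mixing, pointwise and filter nodes.

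**Lemma 7 (Removal of gates).** *For any fixed accuracy, a network with comparable gates is approximated on all words by a filter network. The new network has bounded depth, the same $K$, and size larger by a constant factor. If all timescales are at most $\tau$, all levels satisfy $2^i\le\tau$.*

*Proof.* A memory node with $\lambda=1$ is zero. Otherwise choose $i\ge0$ with $2^{-i-1}<1-\lambda\le2^{-i}$, and put $\alpha=2^i(1-\lambda^a)$. This is a $K$-Lipschitz function of $g$ with values in $[1/(2K),1]$. Equation (1) says that $f$ is a fixed point of

$$y\mapsto M_i\bigl(\alpha v+(1-\alpha)M_0y\bigr),$$

where the outer filter is omitted if $i=0$.

This map preserves $[-1,1]$-valued signals and contracts the supremum norm by $1-1/(2K)$. A bounded number of iterations from zero therefore approximates $f$, and each iteration uses boundedly many nodes. By Lemma 6, the errors grow by a bounded factor through the network. □

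Set token nodes to zero on blanks, and multiply each pointwise node by the indicator of a nonblank symbol. This at most doubles the depth. The node rules then define a signal $f[u]$ for every infinite symbol sequence $u$. If $u$ is a padded word, the output on that word is $f[u](1)$. In A.2–A.4, $d$ denotes the depth after these changes.

### A.2 A filter sees few digits

An age in $B_n$ has $n$ free bits, numbered from the least significant. Let $\|g\|_n$ be the $L^2$ norm under the uniform law on $B_n$, and put $\|g\|=\sup_n\|g\|_n$. Note that $|g(1)|\le\|g\|$. Let $E_j$ average over the lowest $j$ bits, with $E_j=I$ for $j\le0$.

Fix a large integer $b$ and put $\delta=8\cdot2^{-b/2}\le1$.

- A *cell* consists of the ages in $B_n$ that share their top $\min(n,2b)$ bits.
- Level $i$ is *fast* on $B_n$ if $i+b\le n$, and *slow* otherwise.
- The *window* of level $i$ is $W_i=\{j\ge1:i-b<j\le i+b\}$.

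**Lemma 8 (Locality).**

1. *For every $g$, $\|M_ig\|\le7\|g\|$.*
2. *If $i$ is fast on $B_n$, there is an operator $\widehat M_i=T_iE_{i-b}$ with $\|M_ig-\widehat M_ig\|_n\le\delta$ whenever $|g|\le1$. Here $T_i$ is doubly stochastic and acts only on the bits in $W_i$.*
3. *Suppose $|g|,|g'|\le1$, and their averages differ by at most $\eta$ on every cell of every block. If $i$ is slow on $B_n$ and $s,s'$ share a cell of $B_n$, then $|M_ig(s)-M_ig'(s')|\le\eta+\delta$.*

*Proof.* (1) The blocks meeting $[1,x]$ have total length below $2x$, so $\sum_{s\le x}g(s)^2\le2x\|g\|^2$. Let $U$ be uniform on $B_n$, and put $\Lambda=\max(2^n,2^i)$. Then

$$\Pr(U+R_i=s)\le e^3\Lambda^{-1}e^{-s/\Lambda}.$$

For $i>n$, this follows from the formula for $\kappa_i$ and $U\le2\Lambda$. For $i\le n$, the probability is at most $\Lambda^{-1}\Pr(R_i\ge s-2\Lambda)$, and $\Pr(R_i\ge x)\le e^{1-x/\Lambda}$. Jensen's inequality now gives

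$$\|M_ig\|_n^2\le e^3\int_0^\infty \Lambda^{-2}e^{-x/\Lambda}\sum_{s\le x}g(s)^2\,dx\le2e^3\|g\|^2<49\|g\|^2,$$

with the last inequality strict unless $g=0$.

(2) Let $M'$ perform the addition $s+R_i$ cyclically within the aligned interval of length $2^{i+b}$ containing $s$. For uniform $s$, wrapping has probability at most $\mathbb ER_i/2^{i+b}\le2^{-b}$. Hence $\|M_ig-M'g\|_n\le2\cdot2^{-b/2}$.

Put $\widehat M_i=E_{i-b}M'E_{i-b}$, which has the stated form. If $i\le b$, it equals $M'$. Otherwise the cyclic kernel has total variation at most $2\cdot2^{-i}$. Each of the two averages, over intervals of length $2^{i-b}$, then changes the result by at most $2\cdot2^{-b}$.

(3) For $i=0$, the cells of $s$ and $s+1$ are singletons, and the claim is immediate. Let $i\ge1$. Since $|s-s'|\le2^{i-b}$, moving from $s'$ to $s$ costs at most $2\cdot2^{-b}$.

A nonsingleton cell containing $x$ has length at most $2^{-2b}x$. Replacing $g$ by its cell averages therefore changes $M_ig(s)$ by at most

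$$2^{-2b}\sum_xx\,|\kappa_i(x-s)-\kappa_i(x-s-1)|=2^{-2b}(2^{1-i}s+1)\le3\cdot2^{-b}.$$

The same holds for $g'$, and the two averaged signals differ by at most $\eta$. □

By part (1), changing at most a fraction $\eta$ of the symbols in every block changes any output by at most

$$2(2K+7)^d\sqrt\eta.\tag{4}$$

### A.3 Regularity

*Proof of Theorem 1, upper bound.* By Lemma 7 it suffices to treat filter networks. Let $u$ be the padded word. If the word has length at least $2^{3b+1}$ and some cell is partly blank, blank that whole cell. By (4), the resulting error tends to zero as $b$ grows.

**Finite families.** On each block we build nested families $\mathcal N_1\subseteq\dots\subseteq\mathcal N_d$ of $[-1,1]$-valued functions. Their sizes will be bounded independently of $n$ and $u$.

For such a function $g$, the energy $\|E_jg\|_n^2$ is nonincreasing in $j$. Call bit $j$ *critical for $g$* if $\lfloor\delta^{-2}\|E_jg\|_n^2\rfloor$ differs from its value at $j-1$. There are at most $\delta^{-2}$ critical bits. If $(j,j']$ contains none, orthogonality gives

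$$\|E_jg-E_{j'}g\|_n\le\delta.\tag{5}$$

Let $\mathcal N_1$ consist of the functions $\psi\circ u$, where $\psi$ takes values in a fixed $\delta$-grid containing zero. Form $\mathcal N_{\ell+1}$ by adding the following to $\mathcal N_\ell$, for all $g,g'\in\mathcal N_\ell$:

- all means of $\lceil\delta^{-2}\rceil$ elements of $\pm\mathcal N_\ell$;
- $\phi(g,g')$, for $\phi$ in a finite uniform $\delta$-net of the allowed pointwise maps;
- $\widehat M_ig$, for each fast $i$ whose window contains a critical bit of $g$;
- $E_jg$, for each critical bit $j$ of $g$;
- all grid-valued functions that are constant on cells.

**Resampling.** *Keep* the top $2b$ bits, the lowest $b$ bits, and every bit within distance $2b$ of a critical bit of a member of $\mathcal N_d$. The other bits form a bounded number $G$ of maximal intervals, called *gaps*. Call $j\in\{0,\dots,n\}$ a *cut* if no gap contains both $j$ and $j+1$. There are boundedly many cuts.

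Fix an integer $p$. For each gap $I$ longer than $p$, choose an independent uniformly random function $Z_I:\{0,1\}^p\to\{0,1\}^I$. Define $\pi:B_n\to B_n$ by replacing the bits in each such $I$ with $Z_I$ of their lowest $p$ bits. All other bits are unchanged.

For $|h|\le4$ and a cut $j$, we claim

$$\mathbb E_\pi\|E_j(h\circ\pi)-(E_jh)\circ\pi\|_n^2\le64G2^{-p}.$$

Put $h_0=h-E_jh$. The left side equals $\mathbb E[h_0(\pi s)h_0(\pi s')]$, where $s,s'$ share their bits above $j$ and have independent lower bits. Except with probability $G2^{-p}$, they query different entries of every $Z_I$ below the cut. In that event, the lower parts of $\pi s$ and $\pi s'$ are independent and uniform given the upper part, so the product has mean zero. This proves the claim.

By Markov's inequality and a union bound, a sufficiently large constant $p$ admits a choice of $\pi$ with

$$\|E_j(h\circ\pi)-(E_jh)\circ\pi\|_n\le2^{-b}\delta^2\tag{6}$$

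for all cuts $j$ and all of the following functions $h$: the members $g$ of $\mathcal N_d$, and the squares $(E_{j_1}g-E_{j_2}g)^2$ at cuts $j_1,j_2$. Fix such a $\pi$ on every block.

The map $\pi$ preserves cells, and a block has at most $2^{2b}$ cells. At the cut $\max(n-2b,0)$, inequality (6) therefore shows that $g$ and $g\circ\pi$ have cell averages within $\delta$, for every $g\in\mathcal N_d$.

**Induction.** Put $e_1=\delta$ and $e_{\ell+1}=(2K+7)e_\ell+10\delta$. We show that every node $f$ of depth at most $\ell$, in every filter network, has an approximant $\tilde f$ that belongs to $\mathcal N_\ell$ on each block and satisfies

$$\|f[u]-\tilde f\|\le e_\ell,\qquad\|f[u\circ\pi]-\tilde f\circ\pi\|\le e_\ell.\tag{7}$$

Token and pointwise nodes follow directly from the choice of nets.

For a mixing node, first replace the children by their approximants. On a block, sample $\lceil\delta^{-2}\rceil$ signed pairs $(\tilde g^l,\tilde g^l\circ\pi)$ with probabilities $|c_l|$, using zero for the remaining probability. Their mean has expected squared error at most $2\delta^2$ in $L^2\oplus L^2$. Some sample is therefore accurate in both coordinates.

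Now let $f$ be a filter of level $i$. By Lemma 8(1), replacing its child by the approximant $g$ costs at most $7e_\ell$ in each part of (7). On a given block there are three cases.

*The level is slow.* By Lemma 8(3), both $M_ig$ and $M_i(g\circ\pi)$ lie within $2\delta$ of one constant on each cell. Round these constants to the grid to obtain $\tilde f=\tilde f\circ\pi$.

*The level is fast and $W_i$ contains a critical bit of $g$.* All bits of $W_i$ are kept. Hence $T_i$ commutes with composition by $\pi$, and $\max(i-b,0)$ is a cut. Lemma 8(2) and (6) show that $\tilde f=\widehat M_ig$ has additional error at most $2\delta$.

*The level is fast and $W_i$ contains no critical bit of $g$.* Let $(j,j']$ be the maximal interval of noncritical bits containing $W_i$. Both endpoints are cuts, and $j$ is critical or zero. Since $\widehat M_iE_j=\widehat M_i$ and $\widehat M_iE_{j'}=E_{j'}$, every $h$ satisfies

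$$\|\widehat M_ih-E_jh\|_n\le2\|E_jh-E_{j'}h\|_n.$$

For $h=g$, the last norm is at most $\delta$ by (5). Applying (6) to the square at the cut $n$ gives $\|(E_jg-E_{j'}g)\circ\pi\|_n\le\sqrt2\,\delta$. Applying (6) at $j$ and $j'$ then bounds the last norm by $4\delta$ for $h=g\circ\pi$. Thus $\tilde f=E_jg$ has additional error at most $10\delta$. This completes the induction.

**Conclusion.** Since $\pi(1)=1$, the outputs on $u$ and $u\circ\pi$ differ by at most $2e_d$. This is $\delta$ times a constant independent of $b$, so a large $b$ gives the required accuracy.

The sequence $u\circ\pi$ is a padded word. Indeed, $\pi$ is the identity on blocks with $n\le3b$, and elsewhere the blank ages form a union of cells. On each block, $u\circ\pi$ depends only on the kept bits and on at most $p$ bits per gap. This defines $J$.

Finally, a word of length at most $H$ meets at most $N=\lfloor\log_2H\rfloor+1$ blocks. Each allows at most $N^J(m+1)^{2^J}$ patterns, which gives $H^{O(\log\log H)}$ words. □

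### A.4 Moving digits to quantiles

*Proof of Lemma 2.* Pass to filter networks, and first consider unrestricted inputs.

**The test set.** Define a random walk on pairs of a node and an age. It starts at the output of $F_j$, at age 1, with probability $\omega_j$. At a mixing node it chooses child $l$ with probability $|c_l|$. At a pointwise node it chooses a child uniformly. At a filter it moves to the child and adds $R_i$ to the age. It stops at token nodes and with any unassigned probability.

Let $\nu_n(x)$ be the expected number of visits, at ages in $B_n$, to fast filters whose window contains bit $x$. Write $\bar\nu_n=\sum_x\nu_n(x)$. Then $\sum_n\bar\nu_n\le2bd$.

Partition the bits of $B_n$ into intervals as follows. The top $2b$ and lowest $b$ bits are singletons. Divide the rest greedily into at most $2/\eta+1$ intervals, each a singleton or of $\nu_n$-mass at most $\eta\bar\nu_n$. Let $P_n$ contain the lowest $J$ bits of each interval, or the whole interval if it is shorter.

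Let $\mathcal T$ consist of the words of length at most $H$ whose padded symbols on each $B_n$ depend only on $P_n$. For constant $\eta$, each block allows boundedly many patterns, so $|\mathcal T|=H^{O(1)}$. The required weights involve only ages below $2H$. Dynamic programming over nodes and ages computes them exactly in polynomial time.

**The covering property.** Let $u$ be a sparse substitute from A.3. On each block, choose a bit permutation $\sigma$ such that $u\circ\sigma$ depends only on $P_n$. It need act only within the at most $J$ nonsingleton intervals that contain relevant bits. It preserves cells and is the identity for $n\le3b$, so $u\circ\sigma\in\mathcal T$.

Call a level *bad* on $B_n$ if it is fast and its window meets one of these intervals. The expected number of bad visits is at most $2bdJ\eta$.

For a filter node $f=M_ig$, put

$$\chi_f=\bigl|M_i(g[u]\circ\sigma)-(M_ig[u])\circ\sigma\bigr|\le2.$$

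If $i$ is slow on $B_n$, then $\|\chi_f\|_n\le\delta$ by Lemma 8(3). If $i$ is fast and not bad, each permuted interval lies entirely above or below $W_i$. Composition by $\sigma$ then commutes with $\widehat M_i$, and $\|\chi_f\|_n\le2\delta$.

Let $\Delta_f=|f[u\circ\sigma]-f[u]\circ\sigma|$. It vanishes at token nodes and obeys the usual Lipschitz bounds at mixing and pointwise nodes. At filters, $\Delta_f\le M_i\Delta_g+\chi_f$. Unrolling gives

$$\sum_j\omega_j\Delta_{F_j}(1)\le(2K)^d\,\mathbb E\sum_{\text{filter visits }(f,s)}\chi_f(s)\le(2K)^d\bigl(4bdJ\eta+2d\,7^d\delta\bigr).$$

The first term counts bad visits. For the second, set $\chi_f$ to zero on bad blocks and condition on the sequence of nodes. Its expectation is then a composition of at most $d$ filters evaluated at age 1, and Lemma 8(1) applies.

Choose $b$ first, which fixes $\delta$ and $J$, and then choose $\eta$. The total error is at most $\varepsilon$.

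**Primitive protocols.** Use protocol edges as tokens. Words shorter than $2^{3b+1}$ are unchanged by the construction. In a longer substitute, the ages below $2^{3b+1}$ form one unchanged chunk. Every remaining aligned chunk of $2^b$ ages copies a chunk of the original word, because $\pi$ and $\sigma$ neither change nor read the lowest $b$ bits.

Each chunk is thus a path. Rewrite its oldest $p_0$ edges so that it begins where the preceding chunk ends, or at the start vertex if it is first. Primitivity allows this without changing the chunk's endpoint. The repair changes at most a fraction $p_0 2^{-b}$ of any block, so (4) bounds its cost for large $b$. Apply a fixed such repair to the long candidates, and discard all candidates that remain illegal. □

*Proof of Theorem 3.* Apply Lemma 2 to $F$ and $\widehat F$, with weights $1/2$ and accuracy $\varepsilon/4$. The largest discrepancy on $\mathcal T$ is within $\varepsilon/2$ of $\mathcal R_H$. Compute each discrepancy from below to within $\varepsilon/2$, and return the largest value with its word. Rounding errors accumulate at most linearly in time within a memory node and grow by bounded factors between nodes. Hence $O(\log H)$ digits of accuracy per node update suffice.

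For the all-time claim, consider two words that share their last $H$ tokens. In a filter network, the walk above adds an expected total age of at most $d\tau$. The two outputs therefore differ by at most

$$2(2K)^d\,d\tau/H.\tag{8}$$

The last $H$ edges of a legal word can be joined to the start vertex by $p_0$ edges. Together with Lemma 7, this shows that a horizon $O(\tau)$ approximates $\mathcal R_\infty$ to any fixed accuracy. □

### A.5 Sampling a circuit

We return to the original networks and depth. Let $\xi_j$ be independent uniform signs. For a given gate class, define

$$\mathfrak r(k)=\sup\ \mathbb E\max_{1\le|w|\le H}\sum_j\xi_j\omega_jF_j(w).$$

The supremum is over finite families with depth at most $d+2$ and at most $L$ memory nodes per path. The weights satisfy $0\le\omega_j\le1/k$ and $\sum_j\omega_j\le1$, so $\|\omega\|_2\le k^{-1/2}$.

**Lemma 9 (Sampling).** *For all integers $k,q\ge1$, every network has a circuit of size at most $(q+3)^d(k+1)$ with*

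$$\mathcal R_H\le d(4K^2)^d\bigl(q^{-1/2}+4\mathfrak r(k)\bigr).$$

*Proof.* The *height* of a node is the number of nodes on its longest path to a leaf. Process the heights in decreasing order.

Consider a walk from the output that follows the new absolute coefficients at mixing nodes and chooses children uniformly elsewhere. The probability $p_g$ that it visits $g$ is determined before $g$ is processed. At each mixing node with $p_g>0$, draw $\lceil kp_g\rceil$ independent batches of $q$ samples. A sample is $\operatorname{sign}(c_l)g^l$ with probability $|c_l|$, and zero otherwise. The mean of all the samples defines the new coefficients.

At one height, $\sum_gp_g\le1$. If $S$ nodes have been reached so far, processing that height adds at most $q(k+S)+2S$ nodes. This proves the size bound.

Let $r_g$ be the absolute error of the new combination at $g$, evaluated on the *original* child signals. Unrolling the node inequalities and Lemma 6 gives

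$$|F-\widehat F|\le(4K^2)^d\sum_{g\text{ mixing}}p_g\,\mathcal A_gr_g.$$

Here $\mathcal A_g$ is the composition of the delays and operators $\mathcal M$ met on the way to $g$, averaged over walks that reach $g$. It is positive and linear, and $\mathcal A_g1\le1$.

Fix a height and condition on all choices above it. For a batch $\beta$ at $g$, let $r_\beta$ be the absolute error of the batch mean. Put

$$X_\beta=\mathcal A_gr_\beta,\qquad\omega_\beta=p_g/\lceil kp_g\rceil\le1/k.$$

By convexity, this height contributes at most $\sum_\beta\omega_\beta X_\beta$. The $X_\beta$ are independent, and $\mathbb EX_\beta(w)\le q^{-1/2}$ for every $w$. Each $X_\beta/2$ is a network of the same gate class, with depth at most $d+2$ and at most $L$ memory nodes per path. Symmetrization gives

$$\mathbb E\max_w\sum_\beta\omega_\beta X_\beta(w)\le q^{-1/2}+4\mathfrak r(k).$$

Sum over the heights and choose an outcome no worse than the expectation. □

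We use the standard finite-class bound. For a finite set $V$ of vectors with entries in $[-1,1]$,

$$\mathbb E\max_{x\in V}\sum_j\xi_j\omega_jx_j\le\|\omega\|_2\sqrt{2\log|V|}.\tag{9}$$

*Proof of Theorem 4, upper bound for comparable gates.* For any fixed $\eta>0$, Lemma 2 and (9) give

$$\mathfrak r(k)\le\eta+\sqrt{C_\eta\log H/k}.$$

In Lemma 9, take $q$ large, $\eta$ small, and $k$ a large multiple of $\log H$. For the all-time claim, take $H=O(\tau)$ and apply Lemma 7 and (8) to both networks. □

### A.6 Holding and rotating gates

We use the vector contraction inequality of Maurer (2016). Let $S$ be finite, and let $\psi_j:S\to\mathbb R$ and $\varphi_j:S\to\mathbb R^n$ satisfy $|\psi_j(s)-\psi_j(s')|\le\|\varphi_j(s)-\varphi_j(s')\|_2$. Then, with independent uniform signs,

$$\mathbb E\max_s\sum_j\xi_j\psi_j(s)\le\sqrt2\,\mathbb E\max_s\sum_{j,l}\xi_{jl}\varphi_j(s)_l.\tag{10}$$

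*Proof of Theorem 4, remaining upper bounds.* Say that a family $(F_j)$ has *complexity* at most $\rho$ if

$$\mathbb E\max_{1\le|w|\le H}\sum_j\xi_j\omega_jF_j(w)\le\rho\|\omega\|_2\quad\text{for all }\omega\ge0.$$

Adjoining the zero vector to the set of value vectors adds at most 1. Let $\rho_{d,L}$ be the best bound valid for all finite families in the class. Split a family by the type of its output nodes.

Token nodes are handled by (9). Delay nodes take their children's values on a shorter word, or zero. For mixing nodes, choose signed children independently and apply Jensen's inequality. Pointwise nodes are handled by (10). These four types contribute $O(1+\rho_{d-1,L})$.

For memory nodes, unroll (1) and index each write by its token $x$ and its rank $r$ among the occurrences of $x$, counted from the end. Fix $x$ and $r$, and let $s$ be the position of that write. Let $N_y$ count the later occurrences of token $y$, so $N_x=r-1$. Let $\bar a_{j,y}$ be the mean of node $j$'s gate over those occurrences, or $a_{j,s}$ if there are none. With $0^0=1$, put

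$$z_{j,y}=\lambda_j(y)^{N_y/(2K)},\qquad\Phi_j=\operatorname{Re}\prod_y\zeta_j(y)^{N_y}.$$

The write contributes $(1-\lambda_j(x))\lambda_j(x)^{(r-1)/(2K)}\,Y_j$, where

$$Y_j=\alpha_{\lambda_j(x)}(a_{j,s})\,v_{j,s}\,\Phi_j\,z_{j,x}^{2K\bar a_{j,x}-1}\prod_{y\ne x}z_{j,y}^{2K\bar a_{j,y}}.$$

Set $Y_j=0$ if the write does not exist. All displayed powers of $z$ have exponents in $[1,2K]$. Hence $Y_j$ is a uniformly Lipschitz function of $2m+3$ features, whose complexities are as follows.

- The features $a_{j,s}$ and $v_{j,s}$ are evaluated on a prefix, so they have complexity $O(\rho_{d-1,L-1})$. The same holds for $\bar a_{j,y}$, which averages over prefixes with weights independent of $j$.
- Order the indices by $\lambda_j(y)$. Every vector $(z_{j,y})_j$ is monotone in this order, so it is a convex combination of threshold indicators. Doob's maximal inequality gives complexity at most 2.
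- For holding gates, $\Phi_j=1$. For rotating gates, the vector $(\Phi_j)_j$ takes at most $(H+1)^m$ values, so its complexity is $O(\sqrt{\log H})$ by (9).

By (10), $(Y_j)$ has complexity $O(1+\rho_{d-1,L-1}+\iota\sqrt{\log H})$, where $\iota=0$ for holding gates and $\iota=1$ for rotating gates.

It remains to sum over $r\le H$. Group the indices by the dyadic range $(2^{-i-1},2^{-i}]$ containing $1-\lambda_j(x)$, placing all values at most $1/H$ in one last group. In group $i$, the coefficient of $Y_j$ is at most

$$2^{-i}\exp\bigl(-(r-1)2^{-i}/(4K)\bigr).$$

These bounds sum over $r$ to at most $5K$. In the last group the corresponding sum is at most 1. There are $O(\log H)$ groups, so Cauchy–Schwarz costs a factor $O(\sqrt{\log H})$. Summing over $x$ gives

$$\rho_{d,L}\le C(1+\rho_{d-1,L})+C\sqrt{\log H}\,\bigl(1+\rho_{d-1,L-1}+\iota\sqrt{\log H}\bigr),$$

where the second term is absent for $L=0$.

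Induction yields $\rho_{d,L}^2=O(\log^{L+\iota}H)$. Since $\mathfrak r(k)\le\rho_{d+2,L}/\sqrt k$, Lemma 9 finishes the proof. At fixed depth, every constant used here is polynomial in $m$, $K$ and $1/\varepsilon$. □

## B Related work and lower bounds

**Regularity and multiscale summaries.** The energy argument descends from Szemerédi's regularity method. Axenovich et al. (2013) give a regularity lemma for words. The local repetition lemma of Feige et al. (2014) uses a related argument to find a scale at which block averages are stable. Geometrically growing age blocks are familiar from sliding-window algorithms (Datar et al., 2002). Theorem 1 adds control of all timescales and all bounded-depth nonlinear compositions at once, and it produces an actual substitute input.

**Sparsification and state-space theory.** The sampling in A.3 and A.5 is Maurey's method (Pisier, 1981), developed for deep networks by Barron & Klusowski (2018). Ran-Milo et al. (2024) separate real from complex time-invariant diagonal models by dimension and parameter magnitude. Recent work studies sufficient width for the statistical estimation of selective models (arXiv:2612.11727), and empirical state pruning that compensates the surviving units (arXiv:2612.40980). Theorem 4 concerns a subnetwork of a given model and holds on every word up to the horizon.

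**Storing independent bits.** In the constructions below, $a_t=1$, and the *rate* of a unit is $1-\lambda$.

*Proof of Theorem 4, lower bounds.* Put $Q=2600L$. Consider segments $n,n-1,\dots,1$, read in that order, where segment $i$ contains $Q^{2i}$ updates. A unit of rate $Q^{-(2i-1)}$ gives weight at most $2/Q$ to the later segments. It gives weight at most $e^{-Q}$ to the earlier segments and its initial state. Its total weight outside segment $i$ is therefore at most $3/Q$.

*First layer without rotation.* Use tokens $\pm1$, and fill segment $i$ with a bit $X_i\in\{\pm1\}$. Unit $i$ writes the token and ends within $6/Q$ of $X_i$. These are comparable gates storing $n$ bits.

*First layer with rotation.* Use tokens WRITE and TURN. For $i,j\le n$, unit $(j,i)$ writes 1 at rate $Q^{-(2i-1)}$ on WRITE. On TURN it has $\lambda=1$ and rotates by the angle $2\pi/Q^j$.

After each segment of WRITE tokens, insert fewer than $Q^n$ TURN tokens. Working backwards, we can prescribe modulo $Q^n$ the total number of TURN tokens after every segment. For segment $i$, choose the $j$th base-$Q$ digit of this total to be $0$ if $X_{ji}=1$, and $Q/2$ otherwise. The lower digits change the angle by at most $2\pi/Q$. Unit $(j,i)$ thus ends within $13/Q$ of $X_{ji}$, so the layer stores $n^2$ bits.

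*Further layers.* Suppose the word $U(X)$ stores an array $X$ in layer $\ell-1$, from any initial state. Add a token $\#_\ell$ on which all lower layers hold. Give each unit of layer $\ell-1$ a set of $n$ parents. Parent $i$ writes that unit at rate $Q^{-(2i-1)}$ on $\#_\ell$ and holds otherwise. Then

$$\bigl(U(X_n)\#_\ell\bigr)^{Q^{2n}}\cdots\bigl(U(X_1)\#_\ell\bigr)^{Q^2}$$

stores the $n$ arrays $X_1,\dots,X_n$, with additional error at most $6/Q$.

After $L$ layers, the words have length at most $(4Q^{2n})^L$, so we may take $n=\Theta(\log H)$. The top layer stores $B=n^L$ bits, or $B=n^{L+1}$ with rotation. Each has error at most $\eta=13L/Q=1/200$.

Let the output be the mean of the top units. This is the only mixing node. Suppose a circuit keeps at most $B/2$ top units. Take two arrays that agree on those units, with all other bits equal to $+1$ in one array and $-1$ in the other. The model outputs differ by at least $1-2\eta$, and the circuit outputs differ by at most $2\eta$. On one of the two words, the error is at least $1/2-2\eta>1/4$. □

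**Size of a universal set.**

*Proof of Theorem 1, lower bound.* Take a large constant $Q$ and tokens $\pm1$. For $x\in\{1,\dots,n\}^n$, form a word with segments $n,\dots,1$. Segment $i$ has length $Q^{2(n+i+1)}$ and is a square wave of half-period $P=Q^{2x_i}$.

For $l\le n+1$, let $A_l$ average the token with timescale $\tau_l=Q^{2l-1}$. Within segment $i$ there are two cases.

- If $l\le x_i$, the sum of $1-|A_l|$ over a half-period is at most $2\tau_l\le2P/Q$.
- If $l>x_i$, summation by parts gives $|A_l|\le2/Q+(1-1/\tau_l)^t$ at the segment's $t$th step.

Feed $|A_l|-|A_{l+1}|$ into a memory of timescale $Q^{2(n+i)+1}$. This network has depth 4. Its last kernel is monotone and gives weight at most $3/Q$ outside segment $i$. By the two estimates, its output is $\mathbf 1[l=x_i]+O(1/Q)$.

For large $Q$, any two of the $n^n$ words are therefore separated by more than $1/2$ by some network in the class. They need distinct substitutes. Their lengths are at most $Q^{4n+3}$, so we may take $n=\Theta(\log H)$. □

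**Hardness of certification.** Moshkovitz & Raz (2010) reduce 3SAT instances of size $n$, in polynomial time, to instances of size $n^{1+o(1)}$. Satisfiable instances remain satisfiable. In the others, at most a fraction $7/8+o(1)$ of the clauses can be satisfied. The exponential time hypothesis and the sparsification lemma exclude time $2^{n^c}$ for 3SAT of size $n$, for every $c<1$ (Impagliazzo et al., 2001).

*Proof of Proposition 5.* Assign the variables of a gap instance to the top units of the storage network without rotation. Compute the multilinear extension of each clause using two pointwise nodes. Let $F$ be their mean, and let $\widehat F=0$.

If the instance is satisfiable, storing a satisfying assignment gives risk at least $0.99$. Otherwise every word gives a value in $[0,0.9]$, because a multilinear function on a cube attains its extrema at vertices. A bracket of width $1/20$ distinguishes the two cases.

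With $L=1$, the gates are comparable and $\log\tau$ is linear in the number of variables. This proves the first claim. With holding gates and $L=2$, a horizon $H=2^{O(\sqrt B)}$ suffices for $B$ variables. An algorithm polynomial in $H$ and the input size would then decide 3SAT in time $2^{n^{1/2+o(1)}}$. This proves the second claim. □
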